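# Model-Checking Resource-Bounded ATL against Resource-Bounded Opponents Is Decidable for Almost All Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resource-Bounded ATL with production and consumption of resources (RB±ATL) has a decidable model-checking problem, but it gives the opponents of a coalition unlimited resources. If the opponents are bounded too, the problem is undecidable. We show that this undecidability is confined to a negligible set of cost functions. In our logic each modality gives one fresh bound to the coalition and another to its opponents, each side pools its resources, and idling is free. For any numbers of agents and resources, one algorithm decides model checking whenever the costs of the non-idle actions lie outside a closed set of measure zero, which depends on the structure and the formula. Given a tolerance $\varepsilon$, it answers in elementary time unless the costs are within $\varepsilon$ of that set. We also show that no such algorithm exists if agents have private endowments, or if the zero entries of cost vectors are held at zero. In both cases undecidability persists when the magnitudes of the other entries vary arbitrarily between 1 and 2.

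## 1 Introduction

Alternating-Time Temporal Logic (ATL) [5] describes what a coalition of agents can enforce whatever the other agents do. Alechina, Logan, Nguyen and Raimondi [4] extended it to RB±ATL, in which actions produce and consume resources and the coalition must stay within a bound. They proved that model checking is decidable, and it is now known to be 2EXPTIME-complete [2]. Two features of their logic matter here. Every agent has an *idle* action that costs nothing, and only the coalition is charged for what it does.

The second feature is a serious restriction. A defender often wins precisely because the attacker runs out of money or energy first. Resource Agent Logic (RAL) can express this, but its model-checking problem is undecidable [9], even when idling is available and resources are not carried over between modalities [3]. The decidable cases with unbounded production on both sides have very few counters. Examples are a single shared resource [10], and one resource for each of two players [13, 15]. For energy games in which both players are bounded, one resource each is the exact limit of decidability [15].

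In this paper, we ask whether the undecidability depends on the exact values of the costs. We add a bound for the opponents to each modality of RB±ATL and restrict neither the number of resources nor their production. We prove that model checking is decidable for almost all costs of the non-idle actions. The algorithm is never wrong, and it fails to terminate only on a closed set of measure zero.

The main difficulty is that idling stays exactly free. A small change in costs blurs the stock of each side in proportion to the number of steps in which *that side* has acted. The two sides therefore have separate clocks, and one clock can be exponentially larger than the other. We show that a game with two such clocks can be approximated by a game with one counter. With more clocks this fails: we simulate two-counter machines in a way that survives any change of costs within a factor of two. So the choice between pooled bounds and private endowments, which does not affect the undecidability of the exact problem, determines whether that undecidability is robust.

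Removing undecidability by perturbation is a familiar idea for hybrid systems and real arithmetic [7, 11, 12]. Perturbed weights have also been used to speed up algorithms for one-dimensional mean-payoff games, which are decidable to begin with [6, 16]. Our proof uses Blackwell's geometric argument for approachability [8], the cycle-erasing technique for mean-payoff games [22], and a first-return argument for one-counter games [18, 21]. Approximating a long game with vector payoffs by a scale-free one goes back to Vieille [20], for repeated games with a single clock. We know of no earlier result of this kind for resource logics or for games with two clocks.

Section 2 defines the logic, and Section 3 gives the algorithm and its proof. Section 4 proves robust undecidability. Section 5 identifies a polynomial case, and Section 6 compares the results with those for related formalisms.

## 2 Syntax and Semantics of RB±ATL₂

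Let $Agt$ be a finite set of agents, $\Pi$ a set of propositions and $r$ the number of resources. For $A\subseteq Agt$ we write $\bar A=Agt\setminus A$. Formulas of RB±ATL₂ are given by

$$\phi,\psi ::= p \mid \neg\phi \mid \phi\vee\psi \mid \langle\!\langle A^{b,\bar b}\rangle\!\rangle{\bigcirc}\phi \mid \langle\!\langle A^{b,\bar b}\rangle\!\rangle\Box\phi \mid \langle\!\langle A^{b,\bar b}\rangle\!\rangle\,\phi\,\mathcal U\,\psi,$$

where $p\in\Pi$ and $b,\bar b\in(\mathbb N\cup\{\infty\})^r$ are the bounds of $A$ and $\bar A$. The models are those of [4], except that costs may be real.

**Definition 1.** A *game structure* consists of a finite set $S$ of states, a valuation of $\Pi$, a finite set of actions for each agent at each state, and a successor state for each state and joint action. The action *idle* is always available. A *cost function* $c$ assigns a vector $c(s,a,\alpha)\in\mathbb R^r$ to each action $\alpha$ of agent $a$ at state $s$, with $c(s,a,\mathit{idle})=0$. Positive entries mean consumption and negative entries mean production. A *model* $M$ is a game structure with a cost function.

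The cost functions of a structure form a space $\mathbb R^\nu$, with one coordinate for each entry of each non-idle cost vector. We equip it with Lebesgue measure and the maximum norm.

A *configuration* $(s,x,y)$ consists of a state and the non-negative stocks $x$ of $A$ and $y$ of $\bar A$. The cost of a side's joint action is the sum of its members' costs. The action is *affordable* if this sum is at most the side's stock in every coordinate. In each step both sides perform affordable joint actions, the state changes, and the costs are subtracted from the stocks. Infinite entries stay infinite. Since idling is affordable, every computation can be continued.

A *strategy* for $A$ maps finite sequences of configurations to affordable joint actions. We put $M,s\models\langle\!\langle A^{b,\bar b}\rangle\!\rangle\chi$ if $A$ has a strategy under which the state sequence of every computation from $(s,b,\bar b)$ satisfies $\chi$, with the usual meaning of $\bigcirc$, $\Box$ and $\mathcal U$. Subformulas are evaluated at states, so each modality starts with fresh bounds. We write $[\phi]_M$ for the set of states satisfying $\phi$. Taking $\bar b=(\infty,\dots,\infty)$ gives RB±ATL.

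For example, suppose that an opponent may repeatedly attack at cost $\bar c>0$, and that $A$ must parry each attack at cost $c>0$ to stay safe. Then $\langle\!\langle A^{b,\bar b}\rangle\!\rangle\Box\mathit{safe}$ holds exactly when $\lfloor b/c\rfloor\ge\lfloor\bar b/\bar c\rfloor$. With an unbounded opponent it fails for every finite $b$.

## 3 Model Checking RB±ATL₂

We assume that real costs are given by rational approximations of any requested precision. Running times refer to rational inputs. This section proves our main result.

**Theorem 1.** *There is an algorithm which, given a model $M$, a formula $\phi_0$ and a rational $\varepsilon>0$, returns in elementary time either $[\phi_0]_M$ or "unknown". It has the following properties.*

1. *For each game structure and formula there is a closed set $\mathcal N\subseteq\mathbb R^\nu$ of measure zero such that "unknown" is returned only for cost functions within distance $\varepsilon$ of $\mathcal N$. Hence trying $\varepsilon=1,\frac12,\frac14,\dots$ decides model checking for all cost functions outside $\mathcal N$.*
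2. *Take any cube of integer cost functions with $\Lambda$ values per coordinate. For $\varepsilon=\frac12$, the proportion on which "unknown" is returned is at most $|\phi_0|\,|S|\,4^{|S|}\,\nu/\Lambda$.*

### 3.1 Ledger games and the algorithm

**Definition 2.** A *ledger game* $G$ is played by Eve and Adam on a finite directed graph with an initial vertex. Each vertex is either terminal, or belongs to one player and has an outgoing edge.

There are two *ledgers* $X_1,X_2\in\mathbb Z^{1+r}$, initially $(0,b_1)$ and $(0,b_2)$. Coordinate $0$ of a ledger is its *clock*. An edge either changes neither ledger or is a *tick* of one ledger, to which it adds a weight $(1,a)$ with $a\in\mathbb Z^r$. Edges into terminals are not ticks.

A terminal either names the winner or carries a test $\pm X_j^i\rhd0$, where $1\le i\le r$ and $\rhd\in\{>,\ge\}$. In the game $G^\gamma$, Eve wins at such a terminal if and only if
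$$\pm X_j^i+\gamma X_j^0\rhd0.$$
One designated player wins all infinite plays.

**Theorem 2.** *Given a ledger game $G$ and a rational $\varepsilon>0$, one can output in elementary time a true statement among "Eve wins $G^{\varepsilon}$" and "Adam wins $G^{-\varepsilon}$".*

We first derive Theorem 1. A *query* consists of a state $s$ and a modality $\langle\!\langle A^{b,\bar b}\rangle\!\rangle\chi$ whose arguments have been replaced by sets of states. For a real $\gamma$, let $c[\gamma]$ be obtained from $c$ by subtracting $\gamma$ from every entry of every non-idle cost of the agents in $A$, and adding $\gamma$ to every such entry of the other agents.

**Lemma 1.** *A true query stays true if costs of $A$ are lowered or costs of $\bar A$ are raised. Given a query, rational costs $c$ and a rational $\gamma>0$, one can output in elementary time a true statement among "it holds for $c[\gamma]$" and "it fails for $c[-\gamma]$".*

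*Proof.* We build a ledger game in which Eve plays for $A$. The ledgers start with $b$ and $\bar b$. Infinite entries are replaced by $0$ and are never tested. A step of the model becomes four moves.

1. Eve chooses any available joint action of $A$. Unless all members idle, this ticks ledger 1 and subtracts the cost.
2. Adam may end the game with a test $X_1^i\ge0$.
3. Adam chooses any available joint action of $\bar A$, which affects ledger 2 in the same way.
4. Eve may end the game with a test $-X_2^i>0$.

The game also ends as soon as the states visited settle $\chi$. Infinite plays are won by Eve for $\Box$ and by Adam for $\mathcal U$.

A player who overspends loses to an immediate test, and a player who tests a non-negative stock loses. So Eve wins $G^0$ exactly when the query holds. This is also true for real costs. Changing costs in favour of $A$ can only turn false tests into true ones, which proves the first claim.

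Every tick involves at least one non-idle action. Passing from $c$ to $c[\gamma]$ therefore improves each test of ledger $j$ by at least $\gamma X_j^0$, and passing to $c[-\gamma]$ worsens it by at least as much. The second claim follows from Theorem 2 after scaling all numbers to integers. ∎

**Algorithm 1.** Put $\gamma=\varepsilon/4$ and choose a rational $c'$ within distance $\gamma$ of $c$. Label the subformulas of $\phi_0$ in increasing order of size, treating propositions and Boolean connectives as usual. For each modal subformula and each state, form the query from the labels already computed, and proceed as follows.

1. Apply Lemma 1 to $c'[-2\gamma]$. If it reports that the query holds for $c'[-\gamma]$, label the state *true*.
2. Otherwise apply Lemma 1 to $c'[2\gamma]$. If it reports that the query fails for $c'[\gamma]$, label the state *false*.
3. Otherwise return "unknown".

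*Proof of Theorem 1.* The labels are correct by monotonicity. In case 3 the query fails for $c'[-3\gamma]$ and holds for $c'[3\gamma]$. Hence it fails for $c[-\varepsilon]$ and holds for $c[\varepsilon]$.

At most $|\phi_0|\,|S|\,4^{|S|}$ queries can arise, whatever the costs. For each of them, take the boundary of the set of cost functions for which it holds. Let $\mathcal N$ be the union of these closed sets. In case 3 the segment from $c[-\varepsilon]$ to $c[\varepsilon]$ meets $\mathcal N$.

If $c$ is on the boundary for a query, monotonicity shows that the query holds for $c[t]$ and fails for $c[-t]$ for all $t>0$. So each line $\{c[t]:t\in\mathbb R\}$ meets this boundary at most once. By Fubini's theorem the boundary has measure zero, which proves (1).

Similarly, each such line contains at most one integer point $c$ at which the query fails for $c[-\frac12]$ and holds for $c[\frac12]$. The integer points of the cube are covered by at most $\nu\Lambda^{\nu-1}$ such lines. Summing over the queries gives (2). ∎

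It remains to prove Theorem 2. From now on $\|\cdot\|$ is the Euclidean norm.

### 3.2 Thinning a path

The next lemma lets a player follow a strategy designed for a game in which moves count $K$ times. The player deletes cycles from the real history so that the remaining path, counted $K$ times, has nearly the real weight.

**Lemma 2.** *Consider a graph with at most $n$ vertices whose edges have vector weights of norm at most $\omega$. Write $w(\pi)$ for the weight of a path and $|\pi|$ for its number of edges of non-zero weight. Let $m,K\ge1$ and $L\ge mn$ be integers, and let $e$ be a vector.*

*There is a rule that reads a path $\pi$ and maintains a path $\tilde\pi$ with the same endpoints. Each edge read is appended to $\tilde\pi$, after which a cycle at the end of $\tilde\pi$ may be erased. The rule halts when $|\tilde\pi|=L$, and we then say that the* window *$\tilde\pi$ is* complete. *Put $\mu=K$ if it is complete, and $\mu=1$ otherwise.*

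*(a) At every moment, $e'=e+w(\pi)-\mu w(\tilde\pi)$ satisfies*
$$\|e'\|\le\max(\|e\|,\,4m^2\omega KL)+\frac{2\omega}{m}\bigl(|\pi|+\mu|\tilde\pi|\bigr).$$

*(b) If $\pi$ is infinite and the rule never halts, then $\tilde\pi$ converges to an infinite path.*

*(c) If $K=1$, nothing is erased and $e'=e$.*

*Proof.* For $K=1$ we copy $\pi$. Otherwise, cut $\pi$ into blocks, ending a block when it contains $mKL$ edges of non-zero weight. At the start of a block, let $\lambda$ be the unit vector in the direction of $e+w(\pi)-w(\tilde\pi)$, or $0$ if this vector is $0$. Call a cycle $C$ *negative* if $\lambda\cdot w(C)<0$.

The first edge of the block, and everything kept before it, is never erased. Whenever the part of $\tilde\pi$ after that edge ends in a negative cycle, erase one such cycle. This part then never contains a negative cycle as a subpath.

Every block contributes a permanent edge. An infinite block has finitely many edges of non-zero weight, and so finitely many erasures. This proves (b).

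For (a), put $D=2m\omega KL$ and $\Phi(f)=\max(\|f\|,2mD)$. If $\|\Delta\|\le D$ and $\lambda$ is the direction of $f$, then
$$\Phi(f+\Delta)\le\Phi(f)+\max(\lambda\cdot\Delta,0)+\|\Delta\|/m.\tag{1}$$
Indeed, if $\|f\|\le mD$ then $\|f+\Delta\|\le2mD$. Otherwise use $\|f+\Delta\|\le\|f\|+\lambda\cdot\Delta+\|\Delta\|^2/(2\|f\|)$.

During a block, $e+w(\pi)-w(\tilde\pi)$ changes by the total weight $\Delta$ of the erased cycles, and $\lambda\cdot\Delta\le0$. Summing (1) over the blocks shows that $\Phi$ grows by at most $\omega|\pi|/m$. This proves (a) for an incomplete window.

Completion changes the vector by a further $-(K-1)w(\tilde\pi)$, whose norm is at most $\omega KL$. If completion occurs after the first block, then $|\pi|\ge mKL$. The further change is then at most $\omega|\pi|/m$, and (a) follows.

Suppose that completion occurs in the first block. Every path is a concatenation of cycles and at most $n-1$ other edges. Applying this to $\tilde\pi$ without its first edge gives $\lambda\cdot w(\tilde\pi)\ge-n\omega$. Hence $\Delta=w(\pi)-Kw(\tilde\pi)$ satisfies
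$$\lambda\cdot\Delta\le(K-1)n\omega\le\omega KL/m,\qquad\|\Delta\|\le\omega(|\pi|+KL)\le D.$$
One application of (1) gives (a). ∎

We will apply the rule to successive windows, starting with $e=0$ and passing each $e'$ to the next window. Some edges will be *barriers*. A barrier closes the current window as incomplete and is copied permanently to $\tilde\pi$. If the multiplicities of the windows are non-decreasing and at most $K$, induction gives
$$\|w(\pi)-w^*(\tilde\pi)\|\le4m^2\omega KL+\frac{2\omega}{m}\bigl(|\pi|+|\tilde\pi|^*\bigr).\tag{2}$$
The star means that complete windows are counted with their multiplicities and everything else once. Barriers cause no error and may be omitted from the counts on the right.

A player with a strategy $\sigma$ can build $\pi$ by always making the move $\sigma(\tilde\pi)$. Only suffixes are erased, so $\tilde\pi$ remains consistent with $\sigma$. If $\pi$ is infinite, so is the limit of $\tilde\pi$.

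### 3.3 The abstract game

Fix a ledger game $G$ with $n$ vertices, and let $W\ge1$ bound the absolute values of the entries of its weights. We may assume $\varepsilon\le1$. By exchanging the players and negating the tests, we may also assume that Eve wins infinite plays.

We define a game $H$ on the same graph, with different bookkeeping. It stores each ledger in floating-point form. Long runs of ticks of one ledger are counted at that ledger's scale. All other ticks are counted at the smaller of the two scales.

Put
$$\omega=(r+1)W,\qquad m=\lceil16\omega/\varepsilon\rceil,\qquad L=mn.$$
Choose an integer $B$, at least $L$ and at least the absolute value of every entry of $b_1$ and $b_2$, such that
$$C:=4m^2\omega L+11\omega Z\le\varepsilon B/8,\tag{3}$$
where $Z$ is the least integer with $2^Z>4BL$. This is possible because $Z$ grows logarithmically in $B$. Further constants $N,P,L',B',k_0$ will be fixed below.

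**Control states.** The *active* ledger is the one ticked most recently, initially ledger 1. A tick of the other ledger is a *switch*. Along any path, switches alternate between the two ledgers.

A *control state* consists of a vertex, the active ledger, a buffer $\beta$ and two vectors $u_1,u_2$. The game also keeps exponents $k_1,k_2$. With $K_j=2^{k_j}$, the vector $K_ju_j$ estimates $X_j$. Initially $\beta=0$, $u_j=(0,b_j)$ and $k_j=0$.

To *halve* ledger $j$ is to increase $k_j$ by one and divide $u_j$ by two, rounding the clock up and the other coordinates towards zero. Edges act as follows.

- A tick of the active ledger $j$ is added to $\beta$. When $\beta$ holds $L$ ticks, an *inner window* is complete: $\beta$ is added to $u_j$ and reset to $0$. If now $u_j^0\ge2B$, ledger $j$ is halved, and the edge is called a *mark* of $j$.
- A switch, or an edge into a terminal, empties $\beta$. Its *load* is a pair of vectors, one per ledger: the old $\beta$ for the previously active ledger, and the edge's own weight for the other. All other edges have load $0$.

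A load consists of at most $L$ ticks, so its norm is at most $\omega'=L\omega$. The effect of an edge on the control state does not depend on the exponents.

**Phases.** A play is divided into phases. At the start of a phase, let $\kappa=\min(k_1,k_2)$. The ledger with exponent $\kappa$ is *poor* (ledger 1 in a tie), and the other is *rich*. The phase computes a pair $R=(R_1,R_2)$.

- If $\kappa<k_0$, the phase is *small*. Then $R$ is the sum of all its loads, and its *quota* is $4B2^\kappa$ switches.
- If $\kappa\ge k_0$, the phase is *large*. Its switches are grouped into *outer windows* of $L'$ consecutive switches, where $L'$ is even. At each of the first $N$ marks of the rich ledger, the unfinished outer window is abandoned and a new one begins. The quota is $B'$ complete outer windows. The pair $R$ is their total load multiplied by
$$K'=\frac{4B2^\kappa}{B'L'}.$$

A phase ends when its quota is reached, at a mark of the poor ledger, or at a terminal. Then $R$ is *merged*. For each $j$ with $R_j^0\ge K_j$, we add $R_j/K_j$ to $u_j$, rounding each coordinate towards zero, and halve ledger $j$ until $u_j^0<2B$. At a terminal, the test is evaluated after the merge, with $u_j$ in place of $X_j$ and with $\gamma=0$. Eve wins infinite plays.

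The following facts hold for all choices of the remaining constants.

**(F1)** After each edge and any ensuing merge, $0\le u_j^0<2B$ and $|u_j^i|\le2Wu_j^0+B$. Moreover $u_j^0\ge B$ if $k_j>0$.

The bound on $u_j^i$ is clearly preserved by inner windows and halving. It is preserved by merges because $|R_j^i|\le WR_j^0$ and $t\le2\lfloor t\rfloor$ for $t\ge1$. In particular, there are finitely many control states.

**(F2)** $R_1^0+R_2^0\le4BL2^\kappa<2^{\kappa+Z}$. Hence a merge does not affect a ledger whose exponent is at least $\kappa+Z$.

**(F3)** A phase that ends at a non-terminal vertex raises the poor exponent by at least 1 and at most $Z$. Hence each value of $\kappa$ occurs in at most two phases.

For the lower bound, a mark raises the exponent directly. If instead the quota is reached, half of the counted switches tick the poor ledger. Its clock in $R$ is then at least $2B2^\kappa$, which forces a halving. For the upper bound, there is at most one poor mark. The merge produces a clock below $6BL$, so it needs at most $Z-1$ halvings.

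**The remaining constants.** Let $Q$ be the set of control states with empty buffer. Every phase starts in $Q$. Put
$$J=2^{|Q|Z},\qquad P=J!,\qquad N=2Z+J,\qquad m'=128BL\omega'.$$
Let $n'$ be $P$ times the number of control states. Let $L'$, $B'$ and $2^{k_0}$ be the least powers of two such that
$$L'\ge m'n',\qquad B'\ge64m'^2\omega'B,\qquad2^{k_0}\ge\max\bigl(B'L',\,8(N+2)\omega'L'\bigr).\tag{4}$$
Then $k_0\ge1$, and $K'$ is a positive integer in every large phase.

We need two variants of $H$. Suppose that a large phase with at least $N$ rich marks has just ended. In $H^E$, Eve may add any non-negative multiple of $P$ to the rich exponent before the merge. In $H^A$, Adam may do so. We call this number the *extra*. By (F2), it does not affect the control state after the merge.

**Lemma 3.** *The games $H$, $H^E$ and $H^A$ have the same winner, who can be computed in elementary time.*

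*Proof.* All three games are determined, since Adam can win only at a terminal. From the start of a large phase, the game depends only on the control state $q$ and on $z=k_1-k_2$. Let $Y_z\subseteq Q$ be the set of $q$ from which Eve wins $H^E$.

Let $z\ge Z$, and stop the game when a phase first starts with an exponent difference below $z$. By (F3), that difference lies between $z-Z$ and $z-1$. Until then ledger 1 is rich, and by (F2) it is unaffected by merges. So the stopped game is the same for all $z\ge Z$, up to translation of the difference.

It follows that $Y_z$ is a fixed function of $(Y_{z-1},\dots,Y_{z-Z})$. There are $J$ such tuples. Therefore $Y_{z+P}=Y_z$ for all $z\ge Z+J$. Symmetrically, $Y_{z-P}=Y_z$ for all $z\le-Z-J$.

After a phase with at least $N$ rich marks, the rich exponent exceeds the poor one by at least $N-Z=Z+J$. So the extra does not affect whether the next position is winning for Eve in $H^E$. She can therefore stay in her winning region of $H^E$ whoever chooses the extras, and this wins $H^A$. Conversely, winning $H^A$ implies winning $H$, which implies winning $H^E$.

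Finally, $H$ is a game with finite control and one counter, which stores $|k_1-k_2|$. The finite control stores the control state, the identity of the poor ledger and $\min(\kappa,k_0)$. It also stores the bookkeeping of the current phase, with $R$ divided by $2^\kappa$ and the number of rich marks capped at $N$. Updates to the counter are bounded, and by (F2) and (F3) it need only be compared with bounded constants. All these bounds are elementary in the input. Safety games on pushdown graphs, and hence on one-counter graphs, are solvable in exponential time [21]. ∎

### 3.4 Transferring strategies

**Lemma 4.** *Let $\sigma$ be a strategy of either player in the variant of $H$ in which the other player chooses the extras. Then the same player has a strategy in $G$ under which every play $\pi_0$ is matched by a play $\pi_2$ consistent with $\sigma$, as follows. If $\pi_0$ is infinite, so is $\pi_2$. Otherwise both end at the same terminal, and their final values satisfy*
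$$\|X_j-K_ju_j\|\le\varepsilon X_j^0\qquad(j=1,2).$$

*Proof.* We thin twice. An intermediate play $\pi_1$ is thinned to $\pi_2$ using outer windows, and $\pi_0$ is thinned to $\pi_1$ using inner windows.

*Step 1: a strategy for building $\pi_1$.* Along $\pi_1$ we update a control state and exponents by the edge rules of $H$. Whenever a phase of $\pi_2$ ends, we apply its merge to these values as well.

In a small phase, $\pi_2$ copies $\pi_1$. In a large phase we use Lemma 2 with parameters $m',L',K'$, starting from error $0$. The vertices are control states paired with the number of rich marks in this phase modulo $P$, so there are at most $n'$ of them. The weights are the loads. The barriers are the first $N$ rich marks, poor marks, and edges into terminals.

Erased cycles preserve the control state. They contain rich marks only after the first $N$, and the number they contain is a multiple of $P$. At the end of the phase, we supply the total number of erased marks to $\sigma$ as the other player's extra. Thus $\pi_1$ and $\pi_2$ always have the same control state, and they have the same exponents at the end of each phase. If $\pi_1$ is infinite, so is $\pi_2$.

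Let $\hat R$ be the total load of $\pi_1$ in a finished large phase, and put $E=\|\hat R-R\|$. We claim that
$$E\le2^\kappa.\tag{5}$$
Each switch contributes at least one tick to $\hat R$. By (F2), $\pi_1$ therefore has at most $4BL2^\kappa+2E$ switches in this phase. The phase of $\pi_2$ has at most $N+1$ incomplete outer windows, so its weighted number of switches is at most $4B2^\kappa+(N+1)L'$. The incomplete windows and a possible terminal edge are left out of $R$, and their total load has norm at most $(N+2)\omega'L'$. By (2),
$$E\le4m'^2\omega'K'L'+\frac{8BL2^\kappa+2E+(N+1)L'}{64BL}+(N+2)\omega'L'.$$
By (4), the right-hand side is at most $\frac142^\kappa+\frac182^\kappa+\frac1{32}E+\frac142^\kappa$. This proves (5).

Now suppose that $\pi_1$ is finite. Let $S_j$ be $(0,b_j)$ plus the weights of its ticks of ledger $j$. Here each complete inner window is multiplied by the value of $K_j$ when that window began, and all other ticks count once.

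From now on, $K_j=2^k$ and $u_j$ denote final values. Every phase had $\kappa\le k$. The difference between $S_j$ and $K_ju_j$ has three sources.

- *Halving.* Halving at exponent $h$ causes an error of at most $\omega2^h$. The total is at most $\omega K_j$.
- *Merging.* Rounding or omitting $R_j$ causes an error of at most $\omega\min(K_j,R_j^0)$. By (F2) and (F3), the total is at most $2\omega\sum_{\kappa\le k}\min(2^k,2^{\kappa+Z})\le2\omega(Z+2)K_j$.
- *Using $R$ in place of $\hat R$.* By (5) and (F3), the total is at most $4K_j$.

Consequently
$$\|S_j-K_ju_j\|\le11\omega ZK_j.\tag{6}$$
If $K_j=1$, then all phases were small, ledger $j$ was never halved, and its merges were exact. In that case $S_j=u_j$.

*Step 2: a strategy for building $\pi_0$.* Step 1 defines a strategy, and values of the exponents, as functions of the history $\pi_1$. We apply Lemma 2 to this strategy on the graph of $G$, with parameters $m,L$. The barriers are switches and edges into terminals.

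Between barriers only the active ledger $j$ ticks. We use its weights, keep a separate error vector for each ledger, and give each window the multiplicity $K_j$ determined by the preceding part of $\pi_1$. These multiplicities are non-decreasing. They do not change inside a window, since exponents change only at marks, switches and terminals. The complete windows are exactly the inner windows of $\pi_1$.

If $\pi_0$ is infinite, so are $\pi_1$ and $\pi_2$. Otherwise all three end at the same terminal, and (2) gives
$$\|X_j-S_j\|\le4m^2\omega LK_j+\frac{2\omega}{m}(X_j^0+S_j^0).\tag{7}$$

*Step 3: the total error.* If $K_j=1$, no tick of ledger $j$ was erased in Step 2, and $X_j=S_j=u_j$.

Otherwise put $T=K_ju_j^0$ and $F=\|X_j-K_ju_j\|$. By (F1) and (3), $CK_j\le\varepsilon T/8$. In particular (6) gives $S_j^0\le\frac98T$. Also $2\omega/m\le\varepsilon/8$ and $T\le X_j^0+F$. Adding (6) and (7),
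$$F\le\frac\varepsilon8T+\frac\varepsilon8\Bigl(X_j^0+\frac98T\Bigr)\le\frac{25}{64}\varepsilon X_j^0+\frac{17}{64}F.$$
Hence $F\le\varepsilon X_j^0$. ∎

*Proof of Theorem 2.* Compute the winner of $H$ by Lemma 3.

If it is Eve, she wins $H^A$. Under the strategy from Lemma 4, a finite play ends at a terminal that either names her as winner or has $\pm u_j^i\rhd0$. The latter implies $\pm X_j^i+\varepsilon X_j^0\rhd0$. So she wins $G^\varepsilon$.

If it is Adam, he wins $H^E$. Under the strategy from Lemma 4 every play is finite. Its terminal either names him as winner or has a test $\pm u_j^i\rhd0$ that fails. Then $\pm X_j^i-\varepsilon X_j^0\rhd0$ fails too. So he wins $G^{-\varepsilon}$. ∎

## 4 Robust Undecidability

Theorem 1 lets each side pool its resources, and it lets every entry of a non-idle cost vector vary. We show that neither condition can be dropped. With *private endowments*, each agent has its own stock and can perform only actions that this stock covers. The semantics is otherwise unchanged.

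**Theorem 3.** *From a deterministic two-counter machine one can compute a game structure, a state and a formula with a single $\mathcal U$ modality, in either of the following forms.*

*(a) There are twenty agents with private endowments and one resource. Each non-idle cost has a prescribed sign.*

*(b) The formula belongs to RB±ATL₂, and there are two agents and nine resources. Each cost entry is prescribed to be positive, negative or zero.*

*In both cases, for every cost function that follows the prescription and whose non-zero entries have magnitudes in $[1,2]$, the formula holds at the state if and only if the machine halts from zero counters.*

We use the customary scheme in which one side simulates the machine and the other may challenge it; see, for example, [19]. Our challenges can compare numbers only up to a constant factor. We compensate by encoding counter values as heights of towers of exponentials.

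*Proof.* We prove (a) first. Notation in this proof is independent of Section 3.

There are nine *registers*. Each register $R$ has an agent $a_R\in A$ and an agent $\bar a_R\in\bar A$. Each side has one further agent, who makes that side's branching choices by idling or producing. The objective of $A$ is $\top\,\mathcal U\,\mathit{goal}$.

At each state at most one agent has a non-idle action. If an agent is *required* to act and idles, its side loses: the play moves to *goal* or to a non-goal sink, as appropriate.

To *increment* $R$, first $a_R$ and then $\bar a_R$ is required to produce. To *raise* $R$, the coalition increments it as often as it wishes. We also write $R$ for the register's initial value plus its number of increments. Both its agents are initially endowed with the initial value. Until consumption begins, both stocks therefore lie in $[R,2R]$.

Put $g=2^{20}$. One register, $C$, starts at $1$, and all others start at $g$.

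*Assertions.* At an assertion $pR\le qR'$, where $p,q\in\{1,g\}$ and $R'\ge p$, the opponents may continue or challenge. A challenge starts a race. In alternate turns, $\bar a_R$ is required to consume $4q$ times and $a_{R'}$ is required to consume $p$ times, with $\bar a_R$ going first. This is the only place where resources are consumed.

If $pR\le qR'$, then $\bar a_R$ completes at most $R/(2q)$ turns. That many turns cost $a_{R'}$ at most $pR/q\le R'$, so $A$ wins the race.

Call the assertion *violated* if $pR>32qR'$. Agent $a_{R'}$ completes at most $2R'/p$ turns. So $\bar a_R$ needs at most $2R'/p+1\le3R'/p$ turns, which cost at most $24qR'/p$. If the assertion is violated, this is less than $R$, and $A$ loses.

We write $pR\approx qR'$ for the two assertions $pR\le qR'$ and $qR'\le pR$.

*Checking an exponential.* The procedure $\mathrm{Check}(X,Y)$ uses three registers $U,V,C$ that are used nowhere else. The coalition repeats the following sequence as often as it wishes:

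> raise $U$; assert $U\approx gV$; raise $V$; assert $V\approx U$; increment $C$.

It then asserts $C\approx X$ and $V\approx Y$, and the play moves to *goal*.

If $Y=g^X$, the coalition wins by keeping $V=g^C$ after each repetition and stopping when $C=X$.

Conversely, suppose that it finishes with no violated assertion. Each repetition multiplies $V$ by a factor between $2^{10}$ and $2^{30}$, so $10C\le\log_2V\le30C$. The final assertions give $\frac{10}{32}X-5\le\log_2Y\le960X+5$. Since $X\ge g$,
$$X/4\le\log_2Y\le1024X.\tag{8}$$

*Encoding counters.* The other six registers form three pairs, numbered $0,1,2$. Each pair has a *current* and a *spare* register. To *advance* a pair, the coalition raises the spare register. The opponents may then call $\mathrm{Check}(\text{current},\text{spare})$. If they do not, the two registers exchange roles.

Let $h_j$ be the number of advances of pair $j$, and $X_j$ its current register. Counter $j\in\{1,2\}$ is represented by $h_j-h_0$. To increment it, advance pair $j$. For a test-and-decrement instruction, the coalition chooses a branch.

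- For "zero", it asserts $X_j\le X_0$.
- For "non-zero", it advances pairs $0$ and $3-j$, and then asserts $X_0\le X_j$.

The halting instruction leads to *goal*.

*Correctness.* If the machine halts, the coalition follows its run and raises each spare register to exactly $g^{\text{current}}$. Pairs of equal height then have equal values, and greater height means greater value. The coalition wins every challenge and every check, and otherwise reaches the halting instruction.

For the converse, let the opponents act whenever required and able, challenge exactly the violated assertions, and call a check exactly when (8) fails. A play that reaches *goal* against this strategy contains no challenge and no check. A pair of height $h$ therefore has a value in $[\ell_h,v_h]$, where
$$\ell_0=v_0=g,\qquad\ell_{h+1}=2^{\ell_h/4},\qquad v_{h+1}=2^{1024v_h}.$$
We have $\ell_{h+1}\ge2^{13}v_h$ for all $h$. This is clear for $h=0$, and inductively
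$$\ell_{h+2}\ge2^{2048v_h}=v_{h+1}^2\ge2^{13}v_{h+1}.$$
So an assertion $X_i\le X_j$ with $h_i>h_j$ is violated. Every branch taken by the coalition is therefore correct, and the machine halts.

For (b), merge each side into one agent and give each register its own resource. Branching actions have cost zero. Every other action has one non-zero entry. The same argument applies. ∎

**Corollary 1.** *Exact model checking for RB±ATL₂ is undecidable. Moreover, in either setting of Theorem 3, no algorithm that is correct whenever it halts can halt, for every structure and formula, on a dense set of the permitted rational cost functions.*

*Proof.* For the first claim, take all magnitudes equal to 1 in (b). For the second, run the algorithm in parallel on all permitted rational cost functions whose non-zero entries have magnitudes in $(1,2)$. Some run would halt and decide whether the machine halts. ∎

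## 5 A Feasible Case

The large constants in Section 3 arise because one side can act for a long time while the other idles. Call a structure *balanced for $A$* if every cycle of transitions contains non-idle actions of both $A$ and $\bar A$, or of neither.

**Theorem 4.** *Fix $r$. Suppose that the costs, the finite bounds and $1/\varepsilon$ are integers written in unary, and that the structure is balanced for every coalition in $\phi_0$. Then Algorithm 1 can be implemented in polynomial time.*

*Proof.* In each ledger game from Lemma 1, a cycle that ticks one ledger also ticks the other. So there are at most $n<L$ ticks of one ledger without a tick of the other. No inner window is ever completed, and there are no marks or extras. We may therefore take $N=P=1$.

The vectors $u_1,u_2$ are constant within a phase. Step 1 of Lemma 4 thus works with $n'=2n(2LW+1)^{r+1}$. For fixed $r$, the numbers $B,L',B'$ and $2^{k_0}$ are now polynomial.

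Exponents change only at merges, by at most $Z$ each. A merge leaves the rich exponent unchanged if the difference is at least $Z$. Hence $|k_1-k_2|\le2Z$ throughout. So $H$ is a finite safety game of polynomial size. ∎

## 6 Comparison with RAL and Related Games

RB±ATL₂ corresponds to resource-flat RAL without the proponent restriction [9, 3]. It follows the conventions of [4]: idling is available, each side has one pooled stock, and production offsets consumption within a step.

Table 1 summarises the results. In the last column, U has the strong meaning of Corollary 1.

| Setting | All costs | Almost all costs |
|---|---|---|
| Only the coalition is bounded | D [4] | D [4] |
| Both sides bounded, pooled stocks | U | **D** (Theorem 1) |
| Both sides bounded, pooled stocks, zero entries fixed | U | **U** (Theorem 3b) |
| Both sides bounded, private endowments | U | **U** (Theorem 3a) |

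*Table 1: Decidability (D) and undecidability (U) of model checking, with any number of resources and free idling. The first row refers to rational costs.*

Theorem 2 applies beyond this logic. Simulation between vector addition systems with states is undecidable [14], although it is decidable for one counter on each side [13]. See [1] for its connection with energy games.

**Corollary 2.** *Fix the labelled transition graphs and initial configurations of two vector addition systems with states, of any dimensions. Fix also a set of transitions whose effect is exactly zero. Simulation is decidable for all real effect vectors of the other transitions outside a closed set of measure zero.*

*Proof.* In the simulation game, give each player's counters their own ledger, and let the transitions outside the fixed set be ticks. Enforce non-negativity by tests, as in Lemma 1. A player with no eligible transition loses, and the simulating player wins infinite plays. The winner is monotone in every entry of every effect vector, so the proof of Theorem 1 applies. ∎

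## 7 Conclusion

The restriction of RB±ATL to unbounded opponents can be lifted for almost all cost functions, with any number of resources and with idling exactly free. This requires each side to pool its resources and all entries of the non-idle costs to vary. If either condition is dropped, undecidability holds throughout an open set of the permitted costs.

The exceptional set in Theorem 1 cannot be removed, and a model that relies on exact cancellation of costs may lie in it. Our general running time is elementary but very large, and we do not know the optimal complexity. We also leave open the extension to ATL\* objectives, and the least number of independently idling groups for which undecidability becomes robust.
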